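# GraftTree: Provably Near-Optimal Sharing Trees for Layer-wise Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured aggregation lets federated clients share shallow adapters widely and deep adapters within smaller groups. The tree is currently chosen by heuristics or by enumeration, and it has not been known whether a provably good one can be found efficiently. We study this question for the exact bias–variance risk of layer-wise averaging, allowing an arbitrary client geometry in each of the $L$ layers. We first show that cutting one global dendrogram, as FedTreeLoRA does, can lose a factor $\Omega(\min\{N,L\})$ with $N$ clients, even with the best cuts. We then give **GraftTree**, whose loss is **independent of the depth, the dimension and the number of clients**. For every $\varepsilon\in(0,1]$, it is an $O(1/\varepsilon)$-approximation running in $2^{O(L^\varepsilon)}$ times polynomial time. A variant runs in polynomial time at every depth and is an $O(\sqrt{\log L})$-approximation. Some constant loss is unavoidable in polynomial time unless P = NP. When the adapter dimension is at least $N$, both guarantees survive if the server sees only adapters corrupted by Gaussian noise.

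## 1 Introduction

Federated fine-tuning with Low-Rank Adaptation (LoRA) (Hu et al., 2022) must decide which clients average which adapters. Averaging reduces noise, but it introduces bias when clients differ. Bian et al. (2026) observed that this balance changes with depth. Their method, FedTreeLoRA, gives each layer its own partition of the clients and requires deeper partitions to refine shallower ones. Its goal is to find the optimal depth of sharing for every group of clients. Its analysis, however, concerns training once the tree is fixed.

We address the selection problem itself: *can a near-optimal sharing tree be computed?* The difficulty is that the layers have unrelated geometries but coupled decisions. A split made in one layer is paid for in all later layers. A merge made in one layer causes bias in all earlier layers. Building the tree from the top can fragment the deep clusters, while building it from the bottom perturbs the shallow layers again at every merge.

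We show that these losses need not accumulate with depth. The main device is *grafting*, which combines random partial trees into one complete tree. Each client is reattached only at the deepest node of its path for which a substitute already exists, so the analysis does not pay once per layer. Our contributions are as follows:

- We prove that flat clustering, greedy top-down splitting and cuts of a depth-averaged dendrogram can each lose a factor $\Omega(\min\{N,L\})$, and that the problem is APX-hard.
- We give a constant-factor approximation whose running time is subexponential in $L$ and polynomial in everything else. It is polynomial whenever $L$ is polylogarithmic in the input size. For unrestricted $L$ we obtain $O(\sqrt{\log L})$ in polynomial time.
- We prove an oracle inequality: a tree selected from noisy warm-up adapters competes with the best tree for the unknown true adapters, with no separation assumption.

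## 2 Related Works

**Layer-wise Sharing in Federated and Multi-Task Learning.** FedPer (Arivazhagan et al., 2019) fixes one boundary between shared and personal layers. Clustered methods (Ghosh et al., 2020) use one partition for the whole model. FedTreeLoRA (Bian et al., 2026) cuts a global dendrogram separately for each layer, and HiLoRA (Peng et al., 2026) proves generalization bounds for a three-tier hierarchy. In multi-task learning, branching architectures are grown greedily (Lu et al., 2017), learned by gradient descent (Guo et al., 2020), or split one layer at a time by convex relaxation (Li et al., 2025). Vandenhende et al. (2020) minimize a sum of layer-wise clustering costs by enumerating trees. Stagewise heuristics for a similar problem appear in scenario-tree construction (Heitsch & Römisch, 2009). We know of no earlier approximation ratio for our objective beyond a single layer.

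**Approximation Algorithms for Clustering.** A single layer is facility location with squared distances, which has a constant-factor approximation (Jain & Vazirani, 2001). Constant factors are also known for nested clusterings in one fixed metric (Lin et al., 2010), and for hierarchical correlation clustering (Cohen-Addad et al., 2021), which counts pairwise disagreements. Chakrabarty et al. (2025) choose one set of centers for several metrics, without nesting.

The closest result is that of Svitkina & Tardos (2010), who obtain a constant factor for facility location with hierarchical opening costs. Abbasi et al. (2022) treat the submodular generalization. In the hierarchical problem there is one metric, and the hierarchy below each facility is part of the input. Here every level has its own metric and the whole hierarchy must be found.

## 3 Preliminaries

### 3.1 Problem Formulation: The Optimal Sharing Tree

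Client $k\in\{1,\dots,N\}$ has a mass $m_k>0$, such as its sample size, and vectorized adapters $x_k=(x_{k,1},\dots,x_{k,L})$ with $x_{k,l}\in\mathbb R^d$. A **sharing tree** is a sequence $P=(P_1,\dots,P_L)$ of partitions of the clients in which $P_{l+1}$ refines $P_l$. Let $\bar x_{S,l}$ be the mass-weighted mean of layer $l$ over a set $S$. For $w>0$, define

$$
R_x(P)=\sum_{l=1}^L\Big[\underbrace{\sum_{S\in P_l}\sum_{k\in S}m_k\|x_{k,l}-\bar x_{S,l}\|^2}_{\text{bias}}+\underbrace{w\,|P_l|}_{\text{variance}}\Big],\qquad \mathrm{OPT}=\min_P R_x(P). \tag{1}
$$

This is the exact risk of averaging along the tree. Suppose client $k$ reports $x_{k,l}+\xi_{k,l}$, where the noise is independent and centered with $\mathbb E\|\xi_{k,l}\|^2=w/m_k$. The weighted mean of the noise over $S$ has second moment $w/\sum_{k\in S}m_k$. Hence the expected mass-weighted squared error of the cluster averages is $R_x(P)$.

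Inputs are rational, and "poly" denotes a fixed polynomial in the input length.

### 3.2 Level Instances and Labelled Forests

A **level instance** has $n$ clients with masses and $b$ levels. Each client has a Euclidean vector $x_{k,i}$ at each level $i$, and a node at level $i$ has price $2^{b-i}\omega$. We write $\Lambda=2^b$, so a full path costs less than $\Lambda\omega$. We write $\|\cdot\|_{\le i}$ for the norm restricted to levels $1,\dots,i$.

A **labelled forest** has its roots at level $1$, its leaves at level $b$, and a vector $c_v$ at each node $v$. A **partial solution** $T$ assigns some clients to the leaves of such a forest and discards unused nodes. It is a **solution** if it assigns all clients. Let $T(k)$ be the concatenation of the labels on the path of $k$, and set

$$
F(T)=\text{total price of the nodes},\qquad C(T)=\sum_{k\text{ assigned}}m_k\|x_k-T(k)\|^2 .
$$

A solution defines nested partitions. Replacing its labels by cluster means does not increase $C$.

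## 4 Motivational Studies

The following observations are proved in Appendix B.

**Observation 1: Natural selection rules can lose a factor linear in the depth.** For every even $N\ge4$ and every $L\ge2$, there is an instance on which each of the following has risk at least $\frac13\min\{N,L\}\cdot\mathrm{OPT}$:

1. every tree that uses the same partition in all layers;
2. every tree whose clusters come from the single-, complete- or average-linkage dendrogram of the distances $\frac1L\sum_l\|x_{k,l}-x_{k',l}\|$.

In this instance all client distances are nondecreasing in depth. On a second instance, choosing each layer optimally given the previous one has risk at least $\frac15\min\{N,L\}\cdot\mathrm{OPT}$.

The second class contains every tree FedTreeLoRA can select with its default distance and these linkages. A better rule for choosing the cuts therefore cannot remove the loss.

**Observation 2: A constant loss is unavoidable.** For some $\delta>0$, approximating $\mathrm{OPT}$ within a factor $1+\delta$ is NP-hard, even for $L=1$.

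## 5 Methodology: GraftTree

GraftTree compresses the layers into logarithmically many levels and divides the levels into blocks. It solves each block by rounding a linear program over a small forest of candidate labels.

### 5.1 Candidate Forest from Random Hubs

In a level instance, taking each label from an arbitrary client gives $n^b$ possible paths. We reduce this to $2^{O(b^2)}n^2$.

Declare each client a **hub** independently with probability $1/\Lambda$. For each client $k$ and level $i$, order all clients by their distance to $x_k$ in $\|\cdot\|_{\le i}$, breaking ties by index. Let $\eta_i(k)$ be the first hub in this order, and let $\mathcal N_i(k)$ be the set of clients before it. If there is no hub, $\mathcal N_i(k)$ contains all clients. These sets are the bunches of Thorup & Zwick (2005), taken in each prefix metric.

Call a sequence of clients $(j_1,\dots,j_b)$ **admissible** if, for some client $j_{b+1}$ and some $i\in\{0,\dots,b\}$,

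$$
j_s\in\mathcal N_s(j_{s+1})\ \text{ for } i<s\le b,\qquad j_s=\eta_i(j_{i+1})\ \text{ for } s\le i. \tag{2}
$$

The **candidate forest** $\mathcal U$ has one node for each nonempty prefix $(j_1,\dots,j_s)$ of an admissible sequence. Its label is $x_{j_s,s}$, and its parent is $(j_1,\dots,j_{s-1})$.

### 5.2 Grafting Partial Trees

Our linear programs yield a radius $\rho_k$ for each client, together with a random partial solution that serves each client within its radius with probability at least $1/2$. The standard way to serve everyone is to take a union of $O(\log n)$ samples, which multiplies the price by that factor. Grafting avoids this loss.

Draw independent samples $T_1,T_2,\dots$, and let $t_k$ be the index of the first sample that assigns $k$. The **leader** of a node of $T_t$ is the client below it with the smallest radius, with ties broken by index. The node is **old** if its leader $j$ has $t_j<t$, and **new** otherwise.

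We build a forest $G$. At step $t$, we map the nodes of $T_t$ into $G$ from the roots down:

- An old node maps to the node at the same level on its leader's path in $G$.
- A new node maps to a fresh node with the same label. The fresh node is attached to the image of the parent, or is a root if it lies at level $1$.

Each client with $t_k=t$ is assigned to the image of its leaf. We stop when all clients are assigned.

Routing through a client of small radius goes back to Shmoys et al. (1997), and the chains of earlier leaders resemble the exponential-clock rounding of An et al. (2017). The additional point here is that only the deepest old node on a path affects the client.

### 5.3 Block-wise Assembly

Let $h=\lceil\log_2(L+1)\rceil$. Starting from the last layer, collect the layers into consecutive **levels** of sizes $1,2,4,\dots$, and concatenate the vectors within each level. Number the levels $1,\dots,h$ from shallow to deep. Level $i\ge2$ has exactly $2^{h-i}$ layers, and level $1$ has at most $2^{h-1}$. Give level $i$ the node price $w_i=2^{h-i}w$.

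Divide the levels into $M=\lceil h/b\rceil$ consecutive **blocks** of at most $b$ levels. Lemma A.3 provides two block solvers, a configuration solver and a flow solver. Set $\gamma=1$ for the first and $\gamma=b$ for the second.

We maintain a partition of the clients into groups, initially singletons. Each group has a **representative** client, which carries the mass of the whole group. To **contract** along a partition of the representatives, we merge the groups within each part and draw the new representative from the old ones with probability proportional to mass. This sampling rule is taken from network design (Meyerson et al., 2008).

The blocks $[a,a']$ are processed from deepest to shallowest:

1. **Flat step.** Cluster the representatives by their vectors in levels $1,\dots,a'$, with price $\gamma w_{a'}$ per cluster, using a constant-factor algorithm. Contract along the result.
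2. **Tree step.** Form a level instance on the representatives, with $\omega=w_{a'}$. Its first level is the concatenation of levels $1,\dots,a$, and its other levels are $a+1,\dots,a'$. Run the block solver. Letting each client follow its representative defines the output partitions for levels $a,\dots,a'$. Contract along the roots of the solution.

Every layer receives the partition of its level. Groups only merge, so the output is a sharing tree.

### 5.4 Approximation Analysis

**Theorem 5.1.** *On every instance of (1), GraftTree has the following guarantees, where all hidden constants are absolute.*

*(i) For $\varepsilon\in(0,1]$, with the configuration solver and $b=\lceil\varepsilon h\rceil$, it runs in expected time $2^{O(L^\varepsilon)}\,\mathrm{poly}$ and returns $\hat P$ with*
$$\mathbb E\,R_x(\hat P)\le O(1/\varepsilon)\cdot\mathrm{OPT}.$$

*(ii) With the flow solver and $b=\lceil\sqrt h\,\rceil$, it runs in expected polynomial time and returns $\hat P$ with*
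$$\mathbb E\,R_x(\hat P)\le O\big(\sqrt{\log(2L)}\big)\cdot\mathrm{OPT}.$$

If $L\le(\log Nd)^c$ for a constant $c\ge1$, part (i) with $\varepsilon=1/c$ gives a constant factor in polynomial time. By Observation 2, only the value of the constant can be improved in this regime.

The theorem also handles storage budgets. Suppose some tree with $K$ adapters in total has bias at most $\beta>0$. Then part (i) with $w=\beta/K$ returns a tree with $O(K/\varepsilon)$ adapters and bias $O(\beta/\varepsilon)$ in expectation.

In practice the server does not observe $x$. The next result covers selection after a noisy warm-up.

**Corollary 5.2.** *Let $d\ge N$. Suppose the server knows $w$ and the masses, and observes $x_{k,l}+\xi_{k,l}$ with independent Gaussian noise of mean zero and covariance $\frac{w}{m_kd}I_d$. Denoise each layer by singular value thresholding (Appendix C) and run GraftTree. With probability at least $1-Le^{-d/2}$ over the noise, both risk bounds of Theorem 5.1 hold for the true adapters $x$.*

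Here $R_x(\hat P)$ is the risk of using the selected tree on fresh reports. The condition $d\ge N$ holds in the RoBERTa experiments of Bian et al. (2026), where the rank-4 $B$ factors of one layer have $8192$ entries and $N\le40$.

## 6 Conclusion

A sharing tree within a constant factor of optimal can be computed without any assumption on how client geometry varies across layers. Whether a constant factor is possible in time polynomial in $L$ remains open. Our guarantees concern the parameter-space risk (1) of cluster averaging. They do not cover the nonconvex fine-tuning loss or mixing with external experts, and they compare trees only with other trees. We have not optimized the constants or run experiments.

## Contents of Appendix

- **Appendix A:** Approximation Analysis: Tools and Proof
- **Appendix B:** Detailed Motivational Studies
- **Appendix C:** Selection from Noisy Warm-up Adapters

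## A Approximation Analysis: Tools and Proof

### A.1 Tools

We use three published results.

**(T1)** For one layer, with arbitrary masses, (1) has a polynomial-time constant-factor approximation (Jain & Vazirani, 2001). This is facility location with squared distances, and restricting the centers to data points loses a factor of at most $2$.

**(T2)** In time $2^{O(\Lambda)}\mathrm{poly}(n)$, one can construct a family of colorings $[n]\to[\Lambda]$ such that every set of at most $\Lambda$ elements is colored injectively by some member (Alon et al., 1995).

**(T3)** Consider a feasible, bounded linear program with $n$ constraints and coefficients of polynomial length. An optimal solution of polynomial support can be found with polynomially many calls to a separation oracle for the dual, plus polynomial time (Grötschel et al., 1988).

### A.2 Proof of Theorem 5.1

Stages 1–3 concern one level instance. Stages 4 and 5 combine the blocks.

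#### Stage 1: the candidate forest contains a good solution

**Lemma A.1.** *In expected time $2^{O(b^2)}\mathrm{poly}$, one can construct a candidate forest $\mathcal U$ with at most $2^{O(b^2)}n^2$ nodes and the following property. For every solution $T$, there is a solution $T'$ contained in $\mathcal U$ with*
$$F(T')\le F(T)+2n\omega,\qquad C(T')\le38\,C(T).$$

*Proof.* **Size.** Let $D=\lceil\Lambda\ln(4nb)\rceil$. Each set $\mathcal N_i(k)$ has more than $D$ elements with probability at most $(1-1/\Lambda)^D\le1/(4nb)$. By Markov's inequality, there are more than $2n/\Lambda$ hubs with probability at most $1/2$. Resample until none of these events occurs, which takes at most four trials in expectation.

There are then at most $(b+1)nD^b$ admissible sequences. Since $(\ln y)^b\le b!\,y$ for $y\ge1$, we have $D^b\le(2\Lambda)^b\,b!\cdot4nb$. This gives the size bound.

**Embedding.** Put $\rho_k=\|x_k-T(k)\|$. For a node $v$ of $T$ at level $s$, let $S_v$ be the set of clients below it and $m(v)$ their total mass. Let $\mu_v$ be a mass-weighted median of $\rho$ on $S_v$, so that $\{\rho\le\mu_v\}$ and $\{\rho\ge\mu_v\}$ each contain at least half of that mass.

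Among the clients $j\in S_v$ with $\rho_j\le\mu_v$, let $j(v)$ minimize $\|x_{j,s}-c_v\|$. Then

$$
m(v)\,\|x_{j(v),s}-c_v\|^2\le2\sum_{k\in S_v}m_k\|x_{k,s}-c_v\|^2. \tag{3}
$$

Consider a client $k$ with path $v_1,\dots,v_b$. Set $j_s=j(v_s)$ and $j_{b+1}=k$. Let $i=i(k)$ be the largest index with $j_i\notin\mathcal N_i(j_{i+1})$, or $0$ if there is none. If $i\ge1$, the hub $\eta=\eta_i(j_{i+1})$ exists and satisfies

$$
\|x_{j_{i+1}}-x_\eta\|_{\le i}\le\|x_{j_{i+1}}-x_{j_i}\|_{\le i}. \tag{4}
$$

Assign $k$ to the sequence $(\eta,\dots,\eta,j_{i+1},\dots,j_b)$, which is admissible by (2). This defines $T'$.

**Price.** If $s\le i(k)$, the level-$s$ node of $k$ lies on the constant path of a hub. These paths cost at most $(2n/\Lambda)\Lambda\omega=2n\omega$ in total.

If $s>i(k)$, then $i(k)$ is the largest index $i<s$ with $j_i\notin\mathcal N_i(j_{i+1})$, or $0$. This depends only on $v_1,\dots,v_s$. Hence the level-$s$ node of $k$ in $T'$ is determined by $v_s$, and nodes of this kind cost at most $F(T)$.

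**Error below the hub.** For $s>i(k)$, use
$$\|x_{k,s}-x_{j_s,s}\|^2\le2\|x_{k,s}-c_{v_s}\|^2+2\|x_{j_s,s}-c_{v_s}\|^2 .$$
By (3), these levels contribute at most $2C(T)+4C(T)=6C(T)$.

**Error along the hub.** Let $\bar\rho_k=\max\{\rho_k,\mu_{v_1},\dots,\mu_{v_b}\}$. The clients $k$, $j_i$ and $j_{i+1}$ all lie below $v_i$. Each is therefore within $\bar\rho_k$ of the same label prefix in $\|\cdot\|_{\le i}$, so their pairwise distances are at most $2\bar\rho_k$. With (4), this gives $\|x_k-x_\eta\|_{\le i}\le4\bar\rho_k$.

Fix $\lambda\ge0$. The set $\{\bar\rho>\lambda\}$ is the disjoint union of the sets $S_v$ for the topmost nodes with $\mu_v>\lambda$, together with further clients that have $\rho_k>\lambda$. At least half the mass of each such $S_v$ has $\rho>\lambda$. So the mass of $\{\bar\rho>\lambda\}$ is at most twice that of $\{\rho>\lambda\}$.

Integrating against $2\lambda\,d\lambda$ gives $\sum_km_k\bar\rho_k^2\le2C(T)$. The hub levels thus contribute at most $32\,C(T)$. ∎

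#### Stage 2: grafting loses a constant at any depth

**Lemma A.2.** *Let $\rho_k\ge0$ be fixed radii. Let $T$ be a random partial solution that assigns each client with probability at least $1/2$, and in which every assigned client satisfies $\|x_k-T(k)\|\le\rho_k$. Grafting uses $O(\log2n)$ samples in expectation and returns a solution $G$ with*
$$\mathbb E\,F(G)\le2\,\mathbb E\,F(T),\qquad \mathbb E\,C(G)\le17\sum_km_k\rho_k^2 .$$

*Proof.* We have $\Pr[t_k>t]\le2^{-t}$, so a union bound gives the number of samples.

Condition on $T_t$. This fixes its leaders and is independent of the earlier samples. Each node of $T_t$ is therefore new with probability at most $2^{-(t-1)}$. Only new nodes are added to $G$, and summing over $t$ gives the bound on $F$.

For the error, we prove by induction on $t_k$ that

$$
\|x_k-G(k)\|\le(2t_k-1)\rho_k. \tag{5}
$$

Write $t=t_k$. If the path of $k$ in $T_t$ has no old node, then $G(k)=T_t(k)$ and (5) holds. This includes the case $t=1$.

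Otherwise, let the deepest old node on the path have level $i$ and leader $j$. Then $t_j\le t-1$ and $\rho_j\le\rho_k$. By construction, $G(k)$ agrees with $G(j)$ on levels $1,\dots,i$ and with $T_t(k)$ on the deeper levels. Also $T_t(k)$ agrees with $T_t(j)$ on levels $1,\dots,i$. Therefore

$$
\|G(k)-T_t(k)\|=\|G(j)-T_t(j)\|_{\le i}\le(2t_j-1)\rho_j+\rho_j\le2(t-1)\rho_k .
$$

Adding $\|x_k-T_t(k)\|\le\rho_k$ proves (5).

Finally, $t_k$ is stochastically dominated by a geometric variable $\tau$ with parameter $1/2$, and $\mathbb E(2\tau-1)^2=4\cdot6-4\cdot2+1=17$. ∎

#### Stage 3: solving one block

**Lemma A.3.** *There are two algorithms that return a solution $G$ such that, for every solution $T$,*

$$
\mathbb E[F(G)+C(G)]\le O\big(\gamma F(T)+C(T)+\gamma n\omega\big). \tag{6}
$$

*The configuration solver has $\gamma=1$ and expected time $2^{O(\Lambda)}\mathrm{poly}$. The flow solver has $\gamma=b$ and expected time $2^{O(b^2)}\mathrm{poly}$.*

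*Proof.* Take $\mathcal U$ and $T'$ from Lemma A.1. For a leaf $p$ of $\mathcal U$, let $u_p$ be the concatenation of the labels on its path.

**(i) Configuration solver.** A *configuration* is a partial solution in $\mathcal U$ with at most $\Lambda$ clients. Consider the program

$$
\min_{z\ge0}\ \sum_Qz_Q\,[F(Q)+C(Q)]\quad\text{subject to}\quad\sum_{Q\ni k}z_Q=1\ \text{ for all }k. \tag{7}
$$

*Value.* We split $T'$ into small pieces, in the spirit of Borchers & Du (1997). List its clients in depth-first order of their leaves, so that the clients below any node are consecutive. Cut the list into runs of at most $\Lambda$ clients, using at most $n/\Lambda$ cuts. Each run, together with its paths, is a configuration.

A node is used by one run, plus one more for each cut inside its interval of clients. Each cut lies inside at most one such interval per level, so it adds less than $\Lambda\omega$ to the price. The value of (7) is thus at most $F(T')+C(T')+n\omega$.

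*Computation.* Given dual values $\alpha_k$, separation amounts to maximizing $\sum_{k\in Q}\alpha_k-F(Q)-C(Q)$ over configurations. By (T2), it suffices to do this for each coloring in the family, over configurations whose clients have distinct colors.

For a node $v$ and a color set $J$, consider placing exactly one client of each color in $J$ at leaves below $v$. Placing $k$ at $p$ earns $\alpha_k-m_k\|x_k-u_p\|^2$, and each used node in the subtree of $v$ is charged its price. Let $g(v,J)$ be the maximum profit, with $g(v,\emptyset)=0$. For $J\ne\emptyset$:

- At a leaf, choose the best client of each color in $J$ and subtract the price of the leaf.
- At an internal node, distribute $J$ among the children to maximize the sum of their values, and subtract the price of the node. Processing the children one at a time takes $3^\Lambda$ operations per child.

The roots are combined in the same way, with no price. Since $b^2=O(\Lambda)$, (T3) solves (7) in time $2^{O(\Lambda)}\mathrm{poly}$.

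*Rounding.* Put $\rho_k^2=2\sum_{Q\ni k}z_Q\|x_k-Q(k)\|^2$. By Markov's inequality, the configurations that serve $k$ within $\rho_k$ have total weight at least $1/2$.

Include each $Q$ independently with probability $\min\{1,2z_Q\}$. Assign $k$ within an included configuration that serves it within $\rho_k$, if there is one. This fails with probability at most $e^{-1}<1/2$. Lemma A.2 now gives expected cost at most
$$4\sum_Qz_QF(Q)+34\sum_Qz_QC(Q).$$
Together with Lemma A.1, this proves (6) with $\gamma=1$.

**(ii) Flow solver.** Use variables $y_v\in[0,1]$ on the nodes of $\mathcal U$, with $y_v\le y_{\mathrm{parent}(v)}$. For each client, use a probability vector $f_k$ on the leaves, and require that its total on the leaves below $v$ is at most $y_v$. Minimize

$$
b\sum_v\mathrm{price}(v)\,y_v+\sum_km_kr_k,\qquad r_k=\sum_pf_k(p)\|x_k-u_p\|^2. \tag{8}
$$

This program has size $2^{O(b^2)}\mathrm{poly}$ and value at most $bF(T')+C(T')$.

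We sample as in Garg et al. (2000). Keep a root $v$ with probability $y_v$, and keep a child $v$ of a kept node with probability $y_v/y_{\mathrm{parent}(v)}$, independently. Each node is then kept with probability $y_v$. Nodes with $y_v=0$ can be ignored.

Fix $k$ and put $\rho_k^2=2r_k$. Let $f$ be $f_k$ restricted to the leaves with $\|x_k-u_p\|\le\rho_k$. Let $f(v)$ be its total below $v$, and let $\phi\ge1/2$ be its overall total. The variable $Z=\sum_{p\text{ kept}}f(p)/y_p$ has mean $\phi$.

Two leaves $p,q$ with lowest common ancestor $v$ are both kept with probability $y_py_q/y_v$. Leaves under different roots are kept independently. Since $f(v)\le y_v$,

$$
\mathbb EZ^2\le\phi^2+\sum_v\frac{f(v)^2}{y_v}\le\phi^2+b\phi,\qquad\text{so}\qquad\Pr[Z>0]\ge\frac{\phi}{\phi+b}\ge\frac1{2b+1}.
$$

A union of $2b+1$ independent samples therefore serves $k$ within $\rho_k$ with probability at least $1-e^{-1}$. Lemma A.2 gives expected cost at most
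$$6b\sum_v\mathrm{price}(v)\,y_v+34\sum_km_kr_k .$$
Together with Lemma A.1, this proves (6) with $\gamma=b$. ∎

#### Stage 4: contraction errors add up linearly

The algorithm clusters representatives, but bias is measured on the original clients. The next lemma relates the two.

**Lemma A.4.** *Fix a level and a sequence of $q$ contractions starting from singletons. Each partition may depend on the past, but is chosen before its new representatives are drawn. Let $S_t$ be the bias at this level of the $t$-th partition, computed on the representatives and masses just before that contraction. Then the bias of the final groups, computed on the original clients, has expectation at most $4\sum_{t\le q}\mathbb ES_t$.*

*Proof.* Consider arrays indexed by the original clients, with norm $\|z\|^2=\sum_km_k\|z_k\|^2$. Let $x$ be the data at this level. Let $\Pi$ be the orthogonal projection that averages over the current groups. Let $z$ give each client the vector of its representative, so $\Pi z=z$. Define

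$$
e=z-\Pi x,\qquad\Phi=\|x-\Pi x\|^2+2\|e\|^2 .
$$

Initially $\Phi=0$, and $\Phi$ always bounds the bias $\|x-\Pi x\|^2$.

Let $\Pi'$ be the projection after one more contraction. Then $\Pi'\Pi=\Pi'$, and the bias of this step is $S=\|(I-\Pi')z\|^2$. By orthogonality,

$$
\begin{aligned}
\|x-\Pi'x\|^2&=\|x-\Pi x\|^2+\|(I-\Pi')(z-e)\|^2\\
&\le\|x-\Pi x\|^2+2S+2\|e\|^2-2\|\Pi'e\|^2\\
&=\Phi+2S-2\|\Pi'e\|^2 .
\end{aligned}
$$

Condition on the past and on $\Pi'$. The new array $z'$ satisfies $\mathbb Ez'=\Pi'z$ and $\mathbb E\|z'-\Pi'z\|^2=S$. Hence
$$\mathbb E\|z'-\Pi'x\|^2=S+\|\Pi'e\|^2 .$$
Adding twice this identity to the previous bound gives $\mathbb E\Phi'\le\Phi+4S$. Summing over the contractions completes the proof. ∎

#### Stage 5: combining the blocks

**From layers to levels.** Start from an optimal sharing tree, and give each level the partition of its deepest layer. This only refines partitions, so the bias does not increase.

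For $i<h$, level $i+1$ contains $2^{h-i-1}$ layers, each with at least as many clusters as we gave to level $i$. The price of level $i$ is therefore at most twice the variance term of those layers. The price of level $h$ is the variance term of the last layer. So the $h$-level instance has a solution $T^*$ whose price $F^*$ and error $C^*$ satisfy

$$
F^*+C^*\le3\,\mathrm{OPT}. \tag{9}
$$

Conversely, level $i$ has at most $2^{h-i}$ layers. The risk of the output is thus at most its bias plus its price in the level instance.

**Cost of one block.** Let $F^*_j$ be the price of the nodes of $T^*$ in block $j=[a,a']$, so that $\sum_jF_j^*=F^*$. Say that a client which is not a representative carries mass zero. Contraction preserves the expected mass carried by each client. At every step, therefore, $T^*$ restricted to the current representatives, with its labels unchanged, has expected error $C^*$.

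In the flat step, the level-$a'$ nodes of $T^*$ give a feasible clustering, with their label prefixes as centers. If the step produces $n_j$ clusters with bias $C_j^{\rm flat}$, then (T1) gives

$$
\mathbb E[\gamma w_{a'}n_j+C_j^{\rm flat}]\le O(\gamma F_j^*+C^*). \tag{10}
$$

In the tree step, levels $a,\dots,a'$ of $T^*$ give a feasible solution, with each level-$a$ node labelled by its whole prefix. Apply (6) to this solution, and bound the term $\gamma n_jw_{a'}$ by (10). The output $G_j$ satisfies

$$
\mathbb E[F(G_j)+C(G_j)]\le O(\gamma F_j^*+C^*). \tag{11}
$$

**Total cost.** The price of the output is $\sum_jF(G_j)$. To bound the bias, fix a level $i$ in block $j$. Apply Lemma A.4 to all contractions made before the tree step of block $j$, followed by a notional contraction along the level-$i$ partition of $G_j$.

Level $i$ is among the coordinates clustered in each of these steps. In the tree step of a deeper block, it belongs to the first level, along which we contract. Since means are optimal centers, each $S_t$ is at most the part of that step's error that comes from level $i$. Summing over $i$ bounds the expected total bias by
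$$4\sum_j\mathbb E[C_j^{\rm flat}+C(G_j)].$$
Combining this with (9)–(11) gives

$$
\mathbb E\,R_x(\hat P)\le O(\gamma F^*+MC^*)\le O(\gamma+M)\cdot\mathrm{OPT}.
$$

For part (i), we have $\gamma=1$ and $M\le\lceil1/\varepsilon\rceil$. Since $2^h\le2L$, we also have $\Lambda\le2\cdot2^{\varepsilon h}\le4L^\varepsilon$, which gives the running time.

For part (ii), both $\gamma$ and $M$ are at most $\lceil\sqrt h\,\rceil$, and $2^{O(b^2)}=2^{O(h)}$ is polynomial in $L$. This proves Theorem 5.1. ∎

## B Detailed Motivational Studies

All masses equal $1$ in this appendix. We write $e_0,e_1,\dots$ for orthonormal vectors. We use the identity that the bias of a set $S$ equals $1/|S|$ times the sum of squared distances over its unordered pairs.

### B.1 Proof of Observation 1

Let $w=1$, and index the clients by $(s,j)\in\{0,1\}\times\{1,\dots,N/2\}$. Set

$$
x_{(s,j),l}=2s\,e_0\quad(l<L),\qquad x_{(s,j),L}=2s\,e_0+4L\,e_j .
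$$

Distances are nondecreasing in depth. Grouping by $s$ in the first $L-1$ layers and using singletons in the last gives $\mathrm{OPT}\le N+2L$.

**Dendrogram cuts.** Two clients with the same $j$ have depth-averaged distance $2$. Clients with different $j$ have depth-averaged distance at least $4\sqrt2$. Each of the three linkages therefore forms the $N/2$ pairs first, so every nonsingleton cluster $S$ of the dendrogram is a union of pairs.

The $e_0$ coordinate alone gives such a cluster bias $|S|$ in every layer, and a singleton costs $1$. Every layer thus costs at least $N$, and the risk is at least $NL$.

**Flat partitions.** A part $S$ with a single value of $j$ costs at least $L|S|$, by the same calculation. If $S$ contains several values of $j$, each member differs in $j$ from at least $\max\{1,|S|-2\}\ge|S|/3$ others. The bias of the last layer is then at least $32L^2|S|/6\ge L|S|$. Again the risk is at least $NL$.

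In both cases the ratio is at least $NL/(N+2L)\ge\min\{N,L\}/3$.

**Greedy splitting.** Let $w=1$, $x_{k,1}=2e_k$, and $x_{k,l}=0$ for $l>1$. In the first layer a part $S$ costs $4(|S|-1)+1$, so singletons are the unique optimum there. Nesting then forces risk $NL$. A single cluster in all layers has risk at most $4N+L$, so the ratio is at least $\min\{N,L\}/5$. ∎

### B.2 Proof of Observation 2

We adapt the $k$-means reduction of Awasthi et al. (2015). Vertex cover is APX-hard on cubic graphs (Alimonti & Kann, 2000). Subdividing every edge twice raises the optimum by exactly the original number of edges, which is at most three times the original optimum. The problem therefore remains APX-hard on triangle-free graphs of maximum degree $3$.

Given such a graph $(V,E)$ with minimum cover size $\tau$, create a client $e_u+e_v$ for each edge $uv$, and set $w=4/3$. A cluster of $s$ edges containing $q$ disjoint pairs has bias $s-1+2q/s$. Its cost is therefore $s+\frac13+2q/s$.

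We claim that the cluster has a vertex cover of size at most $1+6q/s$. This is clear for a star. In any other cluster, at most one edge meets all the others. Indeed, two such edges $uv$ and $uv'$, together with an edge avoiding $u$, would form a triangle. Hence $2q\ge s-1\ge s/2$.

Some edge of the cluster is disjoint from at most $2q/s$ others. Its two endpoints, with one endpoint of each of those edges, form a cover of size at most $2+2q/s\le1+6q/s$. This proves the claim.

Summing over clusters, every partition costs at least $|E|+\tau/3$. A partition into $\tau$ stars attains this value. Since $|E|\le3\tau$, a constant-factor gap in $\tau$ gives a constant-factor gap in $\mathrm{OPT}$. ∎

## C Selection from Noisy Warm-up Adapters

We prove Corollary 5.2 using the rank-penalized argument of Bunea et al. (2011).

Let $X_l$ be the matrix with rows $\sqrt{m_k}\,x_{k,l}$, and let $Y_l=X_l+E_l$ be the observations scaled in the same way. The entries of $E_l$ are independent centered Gaussians of variance $w/d$.

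An $N\times d$ standard Gaussian matrix has operator norm at most $\sqrt N+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). Taking $t=\sqrt d$, we have $\|E_l\|_{\rm op}\le3\sqrt w$ for all $l$ with probability at least $1-Le^{-d/2}$. We work on this event.

Obtain $\hat X_l$ by keeping the singular values of $Y_l$ that exceed $6\sqrt w$, and obtain $\hat x$ by undoing the row scaling. The matrix $\hat X_l$ minimizes $\|Y_l-A\|_F^2+36w\,\mathrm{rank}(A)$. Write $\hat r$ for its rank. For any $A$ of rank $r$,

$$
\|\hat X_l-X_l\|_F^2+36w\hat r\le\|A-X_l\|_F^2+36wr+2\langle E_l,\hat X_l-A\rangle .
$$

The last term satisfies

$$
\begin{aligned}
2\langle E_l,\hat X_l-A\rangle&\le6\sqrt{w(r+\hat r)}\,\|\hat X_l-A\|_F\\
&\le36w(r+\hat r)+\tfrac12\|\hat X_l-X_l\|_F^2+\tfrac12\|A-X_l\|_F^2 .
\end{aligned}
$$

Therefore $\|\hat X_l-X_l\|_F^2\le3\|A-X_l\|_F^2+144wr$.

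The bias of a partition $P_l$ is $\|(I-\Pi_l)X_l\|_F^2$, where $\Pi_l$ is an orthogonal projection of rank $|P_l|$. Taking $A=\Pi_lX_l$ for an optimal tree gives

$$
\Delta:=\sum_l\|\hat X_l-X_l\|_F^2\le144\,\mathrm{OPT}.
$$

Projections do not increase norms, so every sharing tree $P$ satisfies

$$
R_x(P)\le2R_{\hat x}(P)+2\Delta\qquad\text{and}\qquad R_{\hat x}(P)\le2R_x(P)+2\Delta .
$$

If GraftTree has expected ratio $\kappa\ge1$ on $\hat x$, it follows that

$$
\mathbb E\,R_x(\hat P)\le2\kappa\,(2\,\mathrm{OPT}+2\Delta)+2\Delta=O(\kappa)\cdot\mathrm{OPT}.
$$

Since $\mathrm{OPT}\ge w$, rounding $\hat x$ to rationals with total weighted squared error at most $w$ changes only the constant. ∎
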